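# Locating a Threshold from Any Randomization Test of Its Existence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that evidence for the existence of a threshold can be converted into information about its location. The setting is a two-regime model in which the threshold variable is either uniform and independent of the other data within each regime, or has a known conditional density that is bounded below and affects the outcome only through the regime. The main theorem places no condition on dimension, sparsity, moments or the size of the threshold effect. From any randomization p-value $\pi$ for the hypothesis of no threshold, we construct a confidence interval for the threshold with finite-sample coverage $1-\alpha$ and length of order $\log(2/\alpha)/\log(1/\pi)$. In the independent case with a trimmed threshold, we prove two further results. The relation between evidence and accuracy is optimal in every class of distributions, up to constant factors in the length and the sample size. Also, a threshold that can be detected in polynomial time can be consistently located in polynomial time. We apply the main theorem to uniform inference on the threshold and the slopes in high-dimensional threshold regression, and extend it to a finite list of candidate regime rules.

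**Keywords:** Change point, High-dimensional data, Randomization tests, Threshold models, Uniform inference.

**JEL Codes:** C12, C13, C24.

# 1 Introduction

Let the observations $(Y_i,X_i,Q_i)$ follow the threshold regression

$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i<\tau_0\}+U_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the dimension $p$ of $X_i$ may exceed $n$. A researcher wants to know whether there is a threshold, where it is, and what the slopes are. Li and Yan (2024) study the third question by the debiased Lasso in two cases: no threshold effect, and a fixed effect that satisfies an identification condition. The latest version of their paper adds a test for a threshold effect. It leaves aside effects that shrink to zero, as well as confidence sets for $\tau_0$.

The identification condition serves to locate the threshold, after which (1.1) is a pair of linear regressions. The researcher does not observe whether this condition holds, but does observe a p-value. We therefore ask whether a small p-value is enough to locate the threshold.

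This is not evident. A test returns a single number, and its statistic need not peak near $\tau_0$. It may pool many weak signals, none of which can be recovered. In sparse mixtures, for example, detecting a signal is strictly easier than finding it (Donoho and Jin, 2004).

In this paper, we show that the p-value is enough. Suppose that $Q_i$ is uniform and independent of $(Y_i,X_i)$ within each regime. For every randomization p-value $\pi$ there is an estimator $\widehat\tau$ such that

$$\mathbb P\left\{|\widehat\tau-\tau_0|>\frac{24\log(1000/\alpha)}{\log(1/\pi)}\right\}\le\alpha \tag{1.2}$$

for all $n$, $\alpha$ and $\tau_0$, and all distributions of $(Y_i,X_i)$ in the two regimes (Theorem 2). The test and the estimator use the same sample. The theorem also allows $Q_i$ to depend on $X_i$ through a known conditional density. A version based on ranks covers an unknown marginal distribution of $Q_i$ and the classical change-point model.

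Two results complete the picture in the independent case, when $\tau_0$ is bounded away from zero and one. First, a test of level $a$ yields accuracy of order $1/\log(1/a)$ when it rejects, using a number of evaluations of the test that is polynomial in $n$ and $1/a$ (Theorem 3). Second, any estimator with accuracy $w\ge1/n$ yields a test with $\log(1/\pi)$ of order $1/w$, at the cost of a constant factor in the sample size (Theorem 4). In this sense, the best attainable localization error is the reciprocal of the best attainable evidence, in every class of distributions.

We then return to (1.1). Under the same condition on $Q_i$, we obtain rates for the threshold that need only second moments of $X_iY_i$ and no sparsity of $\beta_0$ (Theorem 5). We also turn any valid known-threshold method for the slopes into one that is valid for threshold effects of every size (Theorem 6).

Our condition on $Q_i$ is stronger than that of Li and Yan (2024), who leave its dependence on $X_i$ unspecified. It excludes a threshold variable that is itself a regressor. Theorem 7(ii) allows an arbitrary fixed design, but it needs Gaussian errors of known variance.

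Detection and localization have mostly been studied one model at a time. For threshold regression, see Chan (1993) and Hansen (2000), and in high dimensions Lee et al. (2016, 2018). For high-dimensional means, Wang and Samworth (2018) study localization, while Liu et al. (2021) and Xiang and Gao (2024) find detection boundaries. Cho and Li (2026) treat both tasks in high-dimensional regression. Elliott and Müller (2007, 2014) develop inference that is robust to weak breaks in fixed dimension.

Two lines of work are closest to ours. Verzelen et al. (2023) show that a detectable change in a univariate mean can be located at the optimal rate. Hore and Ramdas (2026) construct distribution-free confidence sets for a change point from a user-chosen score, and show that all such sets arise in this way; whether the set is short depends on the score. Relatedly, Saha and Ramdas (2025) build confidence sets after sequential detection. To our knowledge, no earlier result bounds the length of a confidence set by the p-value of an arbitrary test.

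The proofs adapt several known tools. We use the logarithmic Sobolev argument of Gross (1975) and the converse of Schur's test (Gagliardo, 1965; see also Carbery et al., 2023). We also use the maximal inequality of Rota (1962), the iteration of Rubio de Francia (1984), and the construction of estimators from pairwise tests (Birgé, 2006).

**Organization:** Section 2 constructs the estimators and states the error bounds and their converse. Section 3 treats high-dimensional regression. Section 4 considers an unknown threshold variable, and Section 5 concludes. The Appendix contains the proofs.

## Notation

Write $Z_i=(Y_i,X_i)$ and $Z=(Z_1,\dots,Z_n)$. In Section 2, the $Z_i$ may take values in any measurable space. For $t\in(0,1)$, let $S_t=(\mathbf 1\{Q_i<t\})_{i\le n}$ be the vector of regime labels. We write $|v|_2$ for the Euclidean norm and $x_+=\max\{x,0\}$. The positive constants $c$ and $C$ may differ between occurrences.

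# 2 The Threshold Estimator and Error Bounds

## 2.1 Randomization Tests

**Assumption 1.** *There are known positive densities $f_1,\dots,f_n$ on $(0,1)$, which may depend on $Z$, with the following property. Given $Z$ and $S_{\tau_0}$, the $Q_i$ are independent, and $Q_i$ has density proportional to $f_i$ on the side of $\tau_0\in(0,1)$ indicated by its label.*

For independent observations, Assumption 1 covers two cases.

* **Case I.** $Q_i$ is uniform and is independent of $Z_i$ given the regime. Then $f_i=1$.
* **Case II.** $Q_i$ has a known density $f_i=f(\cdot\mid X_i)$, and $Y_i$ is independent of $Q_i$ given $X_i$ and the regime. In (1.1), the distribution of $U_i$ may then depend on $X_i$ and the regime in any way.

Some knowledge of $Q_i$ given $X_i$ is needed for a model-free theory, because conditional independence cannot otherwise be tested (Shah and Peters, 2020).

Let $\mathbb P_0$ be the law under which, given $Z$, the $Q_i$ are independent with densities $f_i$. This is the hypothesis of no threshold. It satisfies Assumption 1 for every $\tau_0$. Expectations $\mathbb E_0$ and norms $\|\cdot\|_q$ refer to $\mathbb P_0$ with $Z$ held fixed. Assumption 1 says that, given $Z$, the density $d\mathbb P/d\mathbb P_0$ is a function of $S_{\tau_0}$. Hence

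$$\mathbb E[\,\cdot\mid Z,S_{\tau_0}]=\mathbb E_0[\,\cdot\mid S_{\tau_0}]. \tag{2.1}$$

A *randomization p-value* is a statistic $\pi\in[0,1]$ with $\mathbb P_0(\pi\le u)\le u$ for all $u$ and $Z$. Every test statistic gives one, by comparison with its distribution when the $Q_i$ are redrawn (Candès et al., 2018). Any auxiliary randomness used by the test is included in $Z$.

We measure distance by

$$d(t,t')=\left|\int_t^{t'}\min_{i\le n}f_i(q)\,dq\right|\le1 .$$

In Case I, $d(t,t')=|t-t'|$. If all $f_i\ge\underline f>0$, then $d(t,t')\ge\underline f\,|t-t'|$.

## 2.2 Splitting the Evidence

A nonnegative statistic whose mean is at most one under a hypothesis is called an e-value for that hypothesis (Vovk and Wang, 2021). Large values are evidence against it.

**Theorem 1.** *Let $\mathcal E\ge0$ satisfy $\mathbb E_0\mathcal E\le1$. Let $0<t<t'<1$ and $\kappa=2d(t,t')/\{1+2d(t,t')\}$. There are nonnegative statistics $\mathcal E^-$ and $\mathcal E^+$ with*

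$$\mathcal E^-\mathcal E^+=\tfrac14\,\mathcal E^{\kappa}$$

*such that, under Assumption 1,*

$$\mathbb E[\mathcal E^-\mid Z,S_{\tau_0}]\le1\ \text{ if }\tau_0\le t,\qquad \mathbb E[\mathcal E^+\mid Z,S_{\tau_0}]\le1\ \text{ if }\tau_0\ge t'.$$

Thus, in every sample, a share $\kappa$ of the log evidence against no threshold counts against $\tau_0\le t$ or against $\tau_0\ge t'$. When the evidence is strong, two distant candidates cannot both remain plausible.

## 2.3 Error Bounds

We construct $\widehat\tau$ in three steps.

(i) For $g\ge0$, let $Mg=\sup_r\mathbb E_0[g\mid S_r]$, where $r$ ranges over the rationals in $(0,1)$. Set

$$W=\sum_{k\ge0}8^{-k}M^k(\pi^{-1/4}),\qquad L=\log W. \tag{2.2}$$

Lemma 3 shows that $\mathcal E=W^2/8$ has $\mathbb E_0\mathcal E\le1$.

(ii) For each $\ell\in\{1,2,4,\dots\}$, consider the nonempty cells $J_j=\{t\in(0,1):j\le\ell\,d(0,t)<j+1\}$. For $j'\ge j+2$, apply Theorem 1 with $t=\sup J_j$ and $t'=\inf J_{j'}$. Write $\mathcal E_{j,j'}=\mathcal E^-$ and $\mathcal E_{j',j}=\mathcal E^+$. The score of cell $j$ is

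$$R_{\ell,j}=1+\sum_{j':\,|j'-j|\ge2}\frac{\mathcal E_{j,j'}}{(j-j')^2}.$$

(iii) Let $\widehat\ell$ be the largest power of two not exceeding $\max\{L,1\}$. Let $\widehat\tau$ be the midpoint of the first cell that minimizes $R_{\widehat\ell,j}$.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\pi$ be any randomization p-value. Then*

$$\mathbb E\left[\pi^{-d(\widehat\tau,\tau_0)/24}\,\middle|\,Z\right]\le1000 .$$

*Consequently, for every $\alpha\in(0,1)$, the interval*

$$\mathcal C_\alpha=\left\{t:\ d(t,\widehat\tau)\le w_\alpha\right\},\qquad w_\alpha=\frac{24\log(1000/\alpha)}{\log(1/\pi)},$$

*contains $\tau_0$ with probability at least $1-\alpha$.*

Theorem 2 needs neither trimming nor any assumption on the power of the test. A weak test simply gives a long interval. The constants are not optimized, and we do not claim that $\widehat\tau$ is easy to compute.

The next result needs no knowledge of the distribution of $Q_i$. Call $\pi$ a *permutation p-value* if, for every data set and every $u$, at most a fraction $u$ of its $n!$ orderings have $\pi\le u$.

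**Corollary 1.** *Let $Z_1,\dots,Z_n$ be sorted by the threshold variable or by time. Suppose that their law is invariant under permutations of the first $k_0$ and of the last $n-k_0$ observations. For every permutation p-value $\pi$ there is a randomized estimator $\widehat k$ such that, for a universal constant $C$ and all $\alpha\in(0,1)$,*

$$\mathbb P\left\{|\widehat k-k_0|>C\log(2/\alpha)\left(1+\frac n{\log(1/\pi)}\right)\right\}\le\alpha .$$

## 2.4 A Polynomial-Time Estimator

Suppose that $f_i=1$ and $\tau_0\in\mathbb T=[t_0,1-t_0]$, with $0<t_0<1/2$ fixed. Let $\phi\in\{0,1\}$ be a test and let $a,\epsilon\in(0,1)$. We first turn $\phi$ into a sequence of bets, as in Ville (1939). We then use the bets as weights in a CUSUM estimator of the kind studied by Dümbgen (1991).

Divide $(0,1)$ into $K=\lceil2n/(t_0\epsilon)\rceil$ equal bins. For each $i$ and each bin $b$, estimate

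$$m_i(b)=a+\mathbb P_0\left(\phi=1\mid\text{the bins of }Q_1,\dots,Q_{i-1},\ Q_i\in b\right)$$

from $\lceil2n^2a^{-2}\log(4nK/\epsilon)\rceil$ simulated values of $\phi$. Let $g_i$ be the step density on $(0,1)$ that is proportional to these estimates, and put $u_i=\sqrt{g_i}-1\in L^2(0,1)$. With $\ell=\lceil\log(1/a)\rceil$, define

$$\widetilde\tau\in\operatorname*{argmax}_{t\in\{0,1/\ell,\dots,1\}}\ \Big\|\sum_{i=1}^n\big(\mathbf 1\{Q_i<t\}-t\big)u_i\Big\|_{L^2(0,1)} .$$

The numbers of arithmetic operations and of evaluations of $\phi$ are polynomial in $n$, $1/a$ and $1/\epsilon$.

**Theorem 3.** *Suppose that Assumption 1 holds with $f_i=1$ and $\tau_0\in\mathbb T$. For every $Z$ with $\mathbb E_0\phi\le a$ and every $x>0$,*

$$\mathbb P\left\{\phi=1,\ |\widetilde\tau-\tau_0|\ge\frac x{\log(1/a)}\,\middle|\,Z\right\}\le\epsilon+Ce^{-cx},$$

*where $c$ and $C$ depend only on $t_0$.*

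For a law $\mathbb P$, let $\mathbb P^{\circ}$ be the law that keeps $Z$ and redraws the $Q_i$ from $\mathbb P_0$.

**Corollary 2.** *Consider any sequence of classes of laws that satisfy Assumption 1 with $f_i\ge\underline f>0$. Suppose that some tests $\phi_n$ satisfy $\mathbb P^\circ(\phi_n=1)+\mathbb P(\phi_n=0)\to0$ uniformly over the classes. Then $\tau_0$ can be estimated uniformly consistently from the same $n$ observations. If $f_i=1$, $\tau_0\in\mathbb T$, and $\phi_n$ runs in polynomial time, then a randomized polynomial-time estimator suffices.*

No observations are lost in Corollary 2, so it preserves sharp constants in detection boundaries.

## 2.5 Optimality

The exponential tail in Theorem 2 cannot be improved. In Case I, let $Z_i=\mathbf 1\{Q_i<\tau_0\}$. Let $\pi=1/\binom nk$ if the $k$ observations with $Z_i=1$ have the smallest $Q_i$, and let $\pi=1$ otherwise. For $\tau_0=1/2\pm x/n$, we have $\log(1/\pi)/n\to\log2$ in probability. The two laws agree on the event that no $Q_i$ falls between the two thresholds, and the probability of this event tends to $e^{-2x}$. Under one of the two laws, any estimator therefore errs by at least $x/n$ with probability at least $e^{-2x}/2-o(1)$.

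The order $1/\log(1/\pi)$ is also right in every model. Let $\mathcal P$ be any set of pairs $(P^-,P^+)$ of distributions. Consider i.i.d. data with $Q_i$ uniform, where $Z_i\sim P^-$ if $Q_i<\tau_0$ and $Z_i\sim P^+$ otherwise.

**Theorem 4.** *Let $1/n\le w\le1/2-t_0$. Suppose that an estimator $\check\tau$ based on $n$ observations satisfies $\mathbb P(|\check\tau-\tau_0|\ge w)\le\epsilon$ for all pairs in $\mathcal P$ and all $\tau_0\in\mathbb T$. Put $L^*=\epsilon/(192w)$. Then there is a randomization p-value based on $\lceil4n/t_0\rceil$ observations such that, over the same class,*

$$\mathbb P\{\log(1/\pi)<L^*\}\le5\epsilon+e^{-L^*}+2e^{-n/2}.$$

By Theorems 2 and 4, the construction of Section 2.3 applied to a suitable test matches any estimator, up to constant factors in the error, the error probability and the sample size.

# 3 Uniform Inference in High-Dimensional Threshold Regression

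## 3.1 The Threshold Parameter

**Assumption 2.** *(i) The observations are i.i.d. and follow (1.1), with $\mathbb E[U_i\mid X_i,Q_i]=0$, $\tau_0\in\mathbb T$ and $n\ge2$. (ii) Case II holds with $f(q\mid X_i)\ge\underline f>0$. (iii) $\mathbb E(X_i'\delta_0)^2\ge\varphi|\delta_0|_2^2$ for some $\varphi>0$. (iv) $\mathbb E(v'X_iY_i)^2\le\sigma^2$ for all unit vectors $v$.*

Assumption 2 allows heavy tails and heteroskedasticity. It restricts $\beta_0$ only through part (iv).

**Theorem 5.** *Suppose that Assumption 2 holds. Let $\Delta=n|\delta_0|_2^2>0$, and let $s$ be the number of nonzero entries of $\delta_0$. There is a p-value, depending only on the data and $f$, for which the estimator of Theorem 2 has the following property. For each $\alpha\in(0,1)$ there is $C=C(\alpha,\underline f,t_0,\varphi,\sigma)$ such that, with probability at least $1-\alpha$, both $|\widehat\tau-\tau_0|$ and the length of $\mathcal C_\alpha$ are at most*

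$$\frac C\Delta\quad\text{if }\Delta\ge Cs\log(ep/s),\qquad\qquad C\left(\frac1\Delta+\frac p{\Delta^2}\right)\quad\text{in all cases.}$$

For a fixed effect, the first bound is of order $1/n$. It removes the factor of sparsity times $\log p$ from the bound in Theorem 2 of Li and Yan (2024), under our different conditions on the design.

The second bound needs no sparsity and tends to zero when $\Delta/\sqrt p\to\infty$. In that range it is smaller than the bound of order $\sqrt{p\log\log n}/\Delta$ in Theorem 5 of Cho and Li (2026), which concerns Gaussian designs with $p\ge n$. Our proof analyzes only a test.

## 3.2 The Slope Parameters

Let $\theta$ be a linear combination of the entries of $\beta_0$ and $\delta_0$. If it is known that $\tau_0\in[t,t']$, then the subsamples $\{Q_i<t\}$ and $\{Q_i\ge t'\}$ follow ordinary linear regressions. Let $I(t,t';\alpha)$ be a confidence set for $\theta$ computed from them.

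**Assumption 3.** *For all fixed $t\le\tau_0\le t'$ in $\mathbb T$, and for the levels $\alpha$ used below, $\mathbb P\{\theta\notin I(t,t';\alpha)\}\le\alpha+r_n$.*

Assumption 3 concerns only linear models. For the debiased Lasso, $r_n\to0$ follows from the conditions of van de Geer et al. (2014) when these hold uniformly over the subsamples.

Fix $h>0$ and levels $\alpha_0,\alpha_1,\alpha_2$. Cut $\mathbb T$ into cells by a grid of mesh $h$ with an independent uniform offset. If $\mathcal C_{\alpha_0}\cap\mathbb T$ is nonempty and lies within one cell $[t,t']$, report $\widehat I=I(t,t';\alpha_1)$. Otherwise, report $\widehat I=I(t_0,1-t_0;\alpha_2)$. This combines the two-step method of Berger and Boos (1994) with randomized rounding (Impagliazzo et al., 2022).

**Theorem 6.** *Suppose that Assumptions 1 and 3 hold, with $f_i\ge\underline f$ and $\tau_0\in\mathbb T$. For every size of the threshold effect, including zero,*

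$$\mathbb P(\theta\in\widehat I)\ge1-\alpha_0-\alpha_1-\alpha_2-2r_n .$$

*Moreover, if $[t_*,t_*']$ is the cell that contains $\tau_0$, then*

$$\mathbb P\{\widehat I=I(t_*,t_*';\alpha_1)\}\ge1-\alpha_0-\mathbb E\min\left\{1,\frac{2w_{\alpha_0}}{\underline f\,h}\right\}.$$

The constants $\alpha_0$, $\alpha_2$ and $h$ can be arbitrarily small. Whenever $\pi\to0$ in probability, the reported set agrees, with probability at least $1-\alpha_0-o(1)$, with that of a researcher who is told the threshold to within $h$. No separate identification condition is needed.

# 4 Unknown Threshold Variable

Applications often involve several candidate threshold variables. Suppose that the regime is $\mathbf 1\{Q_i\in A_0\}$, where $Q_i$ takes values in any space and $A_0$ belongs to a known list of $m$ sets. The list may contain splits on different variables, linear indices or trees.

**Theorem 7.** *Consider either of the following settings.*

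*(i) Let $\mu$ be a known law with $0<\mu(A)<1$ for each listed set $A$. Given $Z$ and the labels, the $Q_i$ are independent with law $\mu$ conditioned on $A_0$ or its complement. Let $\pi$ be a p-value for $\mathbb P_0=\mu^{\otimes n}$, and let*

$$\kappa(A,B)=\tfrac23\min\{\mu(A\triangle B),\mu(A\triangle B^c)\}.$$

*(ii) The design $(X_i,Q_i)_{i\le n}$ is fixed and arbitrary, and $Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Q_i\in A_0\}+U_i$. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma$ known. Let $\pi$ be a p-value for $\delta_0=0$ that depends on $Y$ only through its least squares residuals on $X$. Let $\mathcal V_A$ be the span of the residuals on $X$ of the regressors $X_i\mathbf 1\{Q_i\in A\}$, and let*

$$\kappa(A,B)=1-\max\{u'v:\ u\in\mathcal V_A,\ v\in\mathcal V_B,\ |u|_2\le1,\ |v|_2\le1\}.$$

*In both settings there is an estimator $\widehat A$ with $\mathbb E\big[\pi^{-\kappa(\widehat A,A_0)/4}\big]\le3m$.*

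In setting (i), the misclassified share of the population, up to a swap of labels, is therefore at most $6\log(3m/\alpha)/\log(1/\pi)$ with probability at least $1-\alpha$. Setting (ii) allows the threshold variable to be a regressor. It is informative only for sets whose spaces $\mathcal V_A$ are separated, which requires the rank of $X$ to be below $n$.

# 5 Conclusion

Under Assumption 1, any randomization p-value against the absence of a threshold gives a valid confidence interval for its location, with $d$-length of order $1/\log(1/\pi)$. In the independent and trimmed case, this relation is optimal in every model up to constant factors, and consistent localization is computationally no harder than detection. For high-dimensional threshold regression, the p-value can replace the identification condition on which slope inference usually rests. We have not treated several thresholds, self-exciting autoregressions, or unknown dependence between $Q_i$ and $X_i$ when $p>n$.

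# 6 Appendix

Except where the law of $Z$ is used explicitly, we condition on $Z$. Under $\mathbb P_0$, the process $t\mapsto S_t$ is Markov. Let $\mathcal F_t=\sigma(S_r:r\le t)$ and $\mathcal G_t=\sigma(S_r:r\ge t)$. Since $\mathbb P\ll\mathbb P_0$, statements that hold $\mathbb P_0$-almost surely also hold under Assumption 1.

## 6.1 Proofs for Section 2.2

For $\kappa\in[0,1]$, call two $\sigma$-fields $\mathcal F$ and $\mathcal G$ *$\kappa$-separated* if

$$\mathbb E_0[GH]\le\|G\|_{2-\kappa}\|H\|_{2-\kappa} \tag{6.1}$$

for all nonnegative $\mathcal F$-measurable $G$ and $\mathcal G$-measurable $H$. The property is preserved when $\kappa$ decreases.

It is also preserved under independent products. For independent pairs $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$, first apply (6.1) to the first pair with the second held fixed. Then apply it to the second pair and the functions $\|G(\cdot,\xi_2)\|_{2-\kappa}$ and $\|H(\cdot,\eta_2)\|_{2-\kappa}$.

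**Lemma 1.** *For $t<t'$, the fields $\mathcal F_t$ and $\mathcal G_{t'}$ are $\kappa$-separated with $\kappa=2d/(1+2d)$, where $d=d(t,t')$.*

*Proof of Lemma 1.* By the Markov property, $\mathbb E_0[GH]=\mathbb E_0\big[\mathbb E_0(G\mid S_t)\,\mathbb E_0(H\mid S_{t'})\big]$. By Jensen's inequality, we may thus take $G=G(S_t)$ and $H=H(S_{t'})$. The $n$ coordinates are independent, and each $Q_i$ falls in $[t,t')$ with probability at least $d$. It therefore suffices to treat one uniform variable $Q$, with $d=t'-t$.

We use the two-point logarithmic Sobolev inequality (Diaconis and Saloff-Coste, 1996, Theorem A.2). If $v$ takes the values $v_1$ and $v_0$ with probabilities $r$ and $1-r$, then

$$\operatorname{Ent}(v^2):=\mathbb E[v^2\log v^2]-\mathbb E[v^2]\log\mathbb E[v^2]\le\frac{r(1-r)\log\frac{1-r}r}{1-2r}\,(v_1-v_0)^2 .$$

The logarithmic mean is at least the geometric mean, so the coefficient is at most $\sqrt{r(1-r)}\le1/2$.

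Let $r_0=(t+t')/2$, and let $\psi>0$ be a function of $S_{r_0}$. For $r\le r_0$, the variable $\psi_r=\mathbb E_0[\psi\mid S_r]$ equals a constant $a$ on $\{Q<r\}$ and a value $b=b(r)$ on $\{Q\ge r\}$. Here $b'=(b-a)/(1-r)$. Put $q=q(r)=2e^{2(r_0-r)}$ and $N=ra^q+(1-r)b^q$. Since $q'=-2q$,

$$qN\,\frac d{dr}\log\|\psi_r\|_q=a^q-b^q-qb^{q-1}(a-b)-2\operatorname{Ent}(\psi_r^q).$$

Since $q\ge2$, convexity gives

$$a^q-b^q-qb^{q-1}(a-b)-(a^{q/2}-b^{q/2})^2=2b^{q/2}\left\{a^{q/2}-b^{q/2}-\tfrac q2b^{q/2-1}(a-b)\right\}\ge0 .$$

The derivative is therefore nonnegative. As $q(t)=2e^d\ge2+2d$, we obtain $\|\mathbb E_0[\psi\mid S_t]\|_{2+2d}\le\|\psi\|_2$.

The exponent conjugate to $2+2d$ is $2-\kappa$. By duality, $\|\mathbb E_0[G\mid S_{r_0}]\|_2\le\|G\|_{2-\kappa}$. Replacing $Q$ by $1-Q$ gives the same bound for $H$. Finally, $G$ and $H$ are independent given $S_{r_0}$, so the Cauchy–Schwarz inequality yields (6.1). □

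**Lemma 2.** *Let $\mathcal F$ and $\mathcal G$ be $\kappa$-separated, and let $\mathcal E\ge0$ with $\mathbb E_0\mathcal E\le1$. There are $\mathcal E^-,\mathcal E^+\ge0$ with $\mathbb E_0[\mathcal E^-\mid\mathcal F]\le1$, $\mathbb E_0[\mathcal E^+\mid\mathcal G]\le1$ and $\mathcal E^-\mathcal E^+=\mathcal E^\kappa/4$.*

*Proof of Lemma 2.* Put $\omega=\mathcal E^{\kappa/2}$ and $q=2-\kappa$. For nonnegative $g\in L^2(\mathcal F)$ and $h\in L^2(\mathcal G)$, Hölder's inequality and (6.1) give

$$\mathbb E_0[\omega gh]\le\big(\mathbb E_0[g^{2/q}h^{2/q}]\big)^{q/2}\le\|g\|_2\|h\|_2 .$$

Hence the positive operator $T(g,h)=\big(\mathbb E_0[\omega h\mid\mathcal F],\ \mathbb E_0[\omega g\mid\mathcal G]\big)$ is a contraction on $L^2(\mathcal F)\oplus L^2(\mathcal G)$.

Define $(g,h)=\sum_{k\ge0}2^{-k}T^k(1,1)$. Then $1\le g,h<\infty$ almost surely, and $T(g,h)\le2(g,h)$ in each coordinate. The statistics $\mathcal E^-=\omega h/(2g)$ and $\mathcal E^+=\omega g/(2h)$ have the required properties. □

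*Proof of Theorem 1.* Apply Lemmas 1 and 2. The vector $S_{\tau_0}$ is $\mathcal F_t$-measurable if $\tau_0\le t$, and $\mathcal G_{t'}$-measurable if $\tau_0\ge t'$. The claim follows from (2.1) and the tower property. □

## 6.2 Proofs for Section 2.3

**Lemma 3.** *The variable $W$ in (2.2) satisfies $W\ge\pi^{-1/4}$ and $\mathbb E_0W^2\le8$. For every $r\in(0,1)$, $\mathbb E_0[W\mid S_r]\le8W$ almost surely.*

*Proof of Lemma 3.* For $g\ge0$, let $g^*=\sup_r\mathbb E_0[g\mid\mathcal F_r]$, over rational $r$. By the Markov property,

$$\mathbb E_0[g\mid S_r]=\mathbb E_0\big[\mathbb E_0[g\mid\mathcal F_r]\,\big|\,\mathcal G_r\big]\le\mathbb E_0[g^*\mid\mathcal G_r].$$

Two applications of Doob's inequality give $\|Mg\|_2\le4\|g\|_2$. Also, $\mathbb E_0\pi^{-1/2}\le\int_0^1u^{-1/2}du=2$. Thus $\|W\|_2\le2\sqrt2$.

Subadditivity of $M$ gives $MW\le8W$, which proves the last claim for rational $r$. The vector $S_r$ takes finitely many values, each with positive probability. Hence $r\mapsto\mathbb E_0[W\mid S_r]$ is continuous except at $Q_1,\dots,Q_n$, and the claim extends to every fixed $r$. □

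*Proof of Theorem 2.* Let $j(\ell)$ index the cell that contains $\tau_0$ at level $\ell$. By Theorem 1,

$$\mathbb E[R_{\ell,j(\ell)}\mid S_{\tau_0}]\le1+2\sum_{k\ge2}k^{-2}<2.3 . \tag{6.2}$$

Write $R=R_{\widehat\ell,j(\widehat\ell)}$ and $D=d(\widehat\tau,\tau_0)$. Let $\widehat j$ be the selected cell, and put $k=|\widehat j-j(\widehat\ell)|$.

**Step 1.** We show that $e^{LD/6}\le76R$. Suppose first that $k\ge2$. Then $\widehat\ell>1$, so $L\ge\widehat\ell$. The two cells are at distance $(k-1)/\widehat\ell\le1$, so their exponent $\kappa$ satisfies $\kappa L\ge2(k-1)/3$. Since $\widehat j$ minimizes the score,

$$R^2\ge R\,R_{\widehat\ell,\widehat j}\ge\frac{(W^2/8)^\kappa}{4k^4}\ge\frac{e^{4(k-1)/3}}{32k^4}.$$

Using $k^2e^{-k/3}\le36e^{-2}$, we get $e^{k/3}\le54R$. This also holds for $k\le1$, because $R\ge1$. Now $D\le(k+1)/\widehat\ell$ and $L<2\widehat\ell$, so $e^{LD/6}\le e^{(k+1)/3}\le76R$.

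**Step 2.** We account for the random level. Put $L_0=\log\mathbb E_0[W\mid S_{\tau_0}]\ge0$. Lemma 3 gives $L\ge L_0-\log8$.

On $\{L\le2L_0\}$, the number $\max\{L,1\}$ lies between $\max\{L_0-\log8,1\}$ and $\max\{2L_0,1\}$. The ratio of these bounds is at most $2(1+\log8)<8$. Hence $\widehat\ell$ belongs to a set of at most four values that is determined by $S_{\tau_0}$. By Step 1 and (6.2),

$$\mathbb E\big[e^{LD/6}\mathbf 1\{L\le2L_0\}\big]\le76\cdot4\cdot2.3<700 .$$

On $\{L>2L_0\}$, we have $e^{LD/6}\le e^{L/2}\le e^{L-L_0}$, and the last variable has mean one by (2.1).

Since $L\ge\frac14\log(1/\pi)$, the moment bound follows. Markov's inequality gives the coverage. □

*Proof of Corollary 1.* Draw the order statistics $V_1<\dots<V_n$ of $n$ independent uniforms, and put $V_0=0$ and $V_{n+1}=1$. Attach $V_i$ to $Z_i$ as its threshold variable, and shuffle the pairs uniformly. For the shuffled data, $\pi$ is a randomization p-value with $f_i=1$. Compute $\widehat\tau$, and set $\widehat k=\#\{i:1\le i\le n,\ V_i<\widehat\tau\}$.

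For the analysis, draw $\tau$ uniformly from $(V_{k_0},V_{k_0+1})$. Let $\widetilde{\mathbb P}$ have density $\Gamma=(n+1)(V_{k_0+1}-V_{k_0})$ with respect to $\mathbb P$. Since $\mathbb P(\Gamma\le u)\le u$, every event $A$ satisfies

$$\mathbb P(A)\le\inf_{u>0}\{u+\widetilde{\mathbb P}(A)/u\}=2\,\widetilde{\mathbb P}(A)^{1/2}. \tag{6.3}$$

Under $\widetilde{\mathbb P}$, the $V_i$ and $\tau$ together are the order statistics of $n+1$ uniforms. Given $\tau$, the $V_i$ on each side of it are sorted uniforms on that side. By the invariance of the law of $Z$, the shuffled data satisfy Assumption 1 with threshold $\tau$. Theorem 2 then gives $|\widehat\tau-\tau|\le24x/\log(1/\pi)$, except with $\widetilde{\mathbb P}$-probability at most $1000e^{-x}$.

The distance from $\tau$ to the $j$th point on either side is distributed as the $j$th smallest of $n+1$ uniforms. It is below $y=j/\{e^2(n+1)\}$ with probability at most $\binom{n+1}jy^j\le e^{-j}$. Sum over $j\ge x$ and over both sides. Except with $\widetilde{\mathbb P}$-probability at most $4e^{-x}$,

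$$|\widehat k-k_0|\le\max\{x,\ e^2(n+1)|\widehat\tau-\tau|\}.$$

Take $x=\log(4016/\alpha^2)$ and apply (6.3). □

## 6.3 Proofs for Section 2.4

We use the following consequence of Theorem 3.4 of Pinelis (1994). Let a martingale in a Hilbert space start at zero, have increments of norm at most $A$, and have a sum of conditional second moments at most $B$. Then its maximal norm is at least $y$ with probability at most $2\exp\{-y^2/(2B+2Ay/3)\}$.

*Proof of Theorem 3.* We may assume that $x\le\ell$ and that $x$ exceeds a constant depending on $t_0$. Norms and inner products are those of $L^2(0,1)$. Let $\mathbb E_{i-1}$ denote expectation given $Z$, the simulation seeds and $Q_1,\dots,Q_{i-1}$. Then $u_i$ is predictable, $\|u_i\|^2\le2$, and $\int u_i=-\|u_i\|^2/2$.

By Assumption 1, the conditional density of $Q_i$ is a mixture of the uniform densities on the two sides of $\tau_0$. It is thus at most $1/t_0$, and it equals $1+\vartheta_i\chi$ with $\vartheta_i$ predictable and $\chi(q)=\mathbf 1\{q<\tau_0\}-\tau_0$. Put

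$$\xi=\sum_i\vartheta_iu_i,\qquad v_i=\ell+\sum_{j\le i}\|u_j\|^2,\qquad k(t)=\min\{t,\tau_0\}-t\tau_0 .$$

The CUSUM process equals $\Lambda(t)=k(t)\xi+N(t)$, where $N(t)=\sum_i\big(\mathbf 1\{Q_i<t\}-\mathbb E_{i-1}\mathbf 1\{Q_i<t\}\big)u_i$.

**Step 1: rejection implies a large drift.** Let $\bar\phi$ be the $\mathbb P_0$-probability of rejection given the bins of all $Q_i$. Except with probability at most $n/(Kt_0)\le\epsilon/2$, no $Q_i$ falls in the bin of $\tau_0$. The bins then determine $S_{\tau_0}$, so $\bar\phi$ is also the conditional rejection probability under $\mathbb P$. Hence $\mathbb P(\phi=1,\ \bar\phi<\sqrt a)\le\epsilon/2+\sqrt a$.

If the $m_i(b)$ were computed exactly, the product $\prod_ig_i(Q_i)$ would telescope to $(a+\bar\phi)/(a+\mathbb E_0\phi)$. By Hoeffding's inequality, all $nK$ estimates are within $a/(2n)$ of their targets, except with probability at most $\epsilon/2$. They are then within a factor $e^{1/n}$ of their targets, and the product changes by a factor of at most $e^2$. If also $\bar\phi\ge\sqrt a$, then $\prod_i\sqrt{g_i(Q_i)}\ge a^{-1/4}/4$.

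The ratio $\prod_i\big\{\sqrt{g_i(Q_i)}\big/\mathbb E_{i-1}\sqrt{g_i(Q_i)}\big\}$ has mean one. It is thus at most $a^{-1/8}$, except with probability at most $a^{1/8}$. Using $\log y\le y-1$, we obtain

$$\langle\xi,\chi\rangle-\tfrac12\sum_i\|u_i\|^2=\sum_i\mathbb E_{i-1}u_i(Q_i)\ge\tfrac18\log(1/a)-\log4\ge\ell/16 .$$

Since $\|\chi\|\le1/2$, it follows that

$$\mathbb P\{\phi=1,\ \|\xi\|<v_n/8\}\le\epsilon+Ce^{-c\ell}. \tag{6.4}$$

**Step 2: the noise.** Fix $t$ and $t'$, and divide the $i$th term of $N(t)-N(t')$ by $v_i$. The resulting martingale has increments of norm at most $\sqrt2/\ell$. Its conditional second moments sum to at most

$$\frac{|t-t'|}{t_0}\sum_i\frac{v_i-v_{i-1}}{v_i^2}\le\frac{|t-t'|}{t_0\ell}.$$

By summation by parts, $\|N(t)-N(t')\|$ is at most $2v_n$ times the maximal norm of this martingale. Pinelis's inequality gives

$$\mathbb P\{\|N(t)-N(t')\|\ge yv_n\}\le2\exp\left\{-\frac{c\,\ell y^2}{|t-t'|+y}\right\}. \tag{6.5}$$

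**Step 3: the maximizer.** Put $\eta=t_0/20$. Since $N(0)=0$, (6.5) shows that $\|N(t)\|\le\eta v_n/8$ at all grid points, except with probability at most $Ce^{-c\ell}$. Work on this event and on $\{\|\xi\|\ge v_n/8\}$.

Let $t^*$ be a grid point nearest to $\tau_0$. Then $k(t^*)\ge t_0/4$, so $\|\Lambda(\widetilde\tau)\|\ge\|\Lambda(t^*)\|\ge4\eta\|\xi\|$. Let $\nu=\Lambda(\widetilde\tau)/\|\Lambda(\widetilde\tau)\|$. Then $k(\widetilde\tau)\langle\xi,\nu\rangle\ge3\eta\|\xi\|$. As $0\le k\le1$, this gives $\langle\xi,\nu\rangle\ge cv_n$.

Write $|\widetilde\tau-t^*|=j/\ell$. The function $k$ is 1-Lipschitz and falls with slope at least $t_0$ on each side of $\tau_0$. For $j\ge4/t_0$, therefore, $k(t^*)-k(\widetilde\tau)\ge t_0j/(2\ell)$. Since $\langle\Lambda(\widetilde\tau)-\Lambda(t^*),\nu\rangle\ge0$,

$$\|N(\widetilde\tau)-N(t^*)\|\ge\{k(t^*)-k(\widetilde\tau)\}\langle\xi,\nu\rangle\ge c\,v_nj/\ell .$$

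By (6.5), this inequality has probability at most $2e^{-cj}$ at each grid point at distance $j/\ell$ from $t^*$. Sum over $j\ge x-1$, add (6.4), and use $x\le\ell$. □

*Proof of Corollary 2.* Let $\pi=\mathbb E_0\phi_n$ if $\phi_n=1$, and $\pi=1$ otherwise. This is a randomization p-value. The law of $Z$ is the same under $\mathbb P$ and $\mathbb P^\circ$, so $\mathbb E[\mathbb E_0\phi_n]=\mathbb P^\circ(\phi_n=1)$. Thus $\pi\to0$ in probability uniformly, and Theorem 2 applies.

For the second claim, choose $a_n\ge1/n$ with $a_n\to0$ and $\sup\mathbb P^\circ(\phi_n=1)/a_n\to0$. Then $\mathbb E_0\phi_n\le a_n$ with probability tending to one. Apply Theorem 3 with $\epsilon=1/n$. □

## 6.4 Proof for Section 2.5

*Proof of Theorem 4.* Sort the observations by $Q_i$. Call the first $2n$ the lower pool and the last $2n$ the upper pool.

Draw auxiliary uniforms $Q_1^*,\dots,Q_n^*$, and fix any randomization used by $\check\tau$. Let $B$ be the number of $Q_i^*$ in $[1/2-w,1/2+w)$. Attach observations from the lower pool to the $Q_i^*$ below this interval, and observations from the upper pool to those above it. Call the result the training set.

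For a batch of $B$ further observations, attach the batch to the remaining $Q_i^*$ and compute $\check\tau$. Let $\psi=1$ if $\check\tau>1/2$, and $\psi=0$ otherwise. Each pool still contains $m=\lfloor n/\max\{B,1\}\rfloor$ disjoint batches. Let $\psi_j^-$ and $\psi_j^+$ be the values of $\psi$ on the $j$th lower and upper batches. Put

$$T=\sum_{j\le m}(\psi_j^--\psi_j^+),\qquad\pi=\exp\{-T_+^2/(2m)\}.$$

Under $\mathbb P_0$, the sorting permutation is uniform. Exchanging the two $j$th batches preserves its law and changes only the sign of the $j$th term. By Hoeffding's inequality, $\pi$ is a randomization p-value.

Now consider a law in the class. By Chernoff's bound, each regime contains at least $2n$ observations, except with probability at most $2e^{-n/2}$. On this event, the pools are independent samples from $P^-$ and $P^+$. The training set with a lower batch is then a sample from the model with threshold $1/2+w$. With an upper batch, it is a sample with threshold $1/2-w$. Hence $\mathbb P(\psi_1^-=0)+\mathbb P(\psi_1^+=1)\le2\epsilon$.

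By Markov's inequality, the same sum given the training set and the auxiliary variables is at most $1/2$, except with probability at most $4\epsilon$. Since $\mathbb E\max\{B,1\}\le3nw$, we also have $m\ge\epsilon/(6w)$, except with probability at most $\epsilon$.

On these events, the terms of $T$ are conditionally independent, lie in $[-1,1]$, and have mean at least $1/2$. Thus $T\ge m/4$, except with probability at most $e^{-m/32}$. In that case, $\log(1/\pi)\ge m/32\ge L^*$. □

## 6.5 Proofs for Section 3

*Proof of Theorem 5.* Let $F_i$ be the distribution function of $f_i$, and put $\varepsilon_i=\mathbf 1\{Q_i<1/2\}-F_i(1/2)$. Define

$$T(v)=\frac{\sum_{i>n/2}\varepsilon_i\,v'X_iY_i}{\big\{\sum_{i>n/2}(v'X_iY_i)^2\big\}^{1/2}},\qquad\widehat v=\sum_{i\le n/2}\varepsilon_iX_iY_i,$$

with $0/0=0$. Hoeffding's inequality gives $\mathbb P_0\{T(v)\ge x\}\le e^{-2x^2}$ for $x>0$ and fixed $v$. The same bound holds for $v=\widehat v$, by conditioning on the first half of the sample.

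For each support of size $k$, take a $1/2$-net of its unit sphere with at most $5^k$ points. Let $\mathcal N_k$ be the union of these nets, so that $|\mathcal N_k|\le(5ep/k)^k$. By a union bound,

$$\pi=\min\left\{1,\ 2e^{-2T(\widehat v)_+^2},\ \min_{1\le k\le p}\min_{v\in\mathcal N_k}2(10ep/k)^ke^{-2T(v)_+^2}\right\}$$

is a randomization p-value.

Let $\gamma=\mathbb E[\varepsilon_iX_iY_i]$. By (1.1), $\gamma=\mathbb E[\omega_iX_iX_i']\delta_0$, where

$$\omega_i=F_i(\min\{\tau_0,1/2\})\{1-F_i(\max\{\tau_0,1/2\})\}\ge\underline f^2t_0/2 .$$

Hence $\delta_0'\gamma\ge c|\delta_0|_2^2$.

Each statement below holds except with probability at most $\alpha/8$, with constants that depend on $\alpha$. Let $v$ be a unit vector independent of the second half of the sample, with $v'\gamma>0$ and $n(v'\gamma)^2\ge C$. Chebyshev's inequality for the numerator and Markov's inequality for the denominator give

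$$T(v)_+^2\ge c\,n(v'\gamma)^2. \tag{6.6}$$

Let $J$ be the support of $\delta_0$. Some fixed $v\in\mathcal N_s$ has $v'\gamma\ge|\gamma_J|_2/2\ge c|\delta_0|_2$. If $\Delta\ge Cs\log(ep/s)$, then (6.6) gives $\log(1/\pi)\ge c\Delta$.

For the second bound, we may assume that $\min\{\Delta,\Delta^2/p\}$ exceeds a large constant, since the bound otherwise exceeds one. Chebyshev's and Markov's inequalities give $\widehat v'\gamma\ge cn|\gamma|_2^2$ and $|\widehat v|_2^2\le C(n^2|\gamma|_2^2+np)$. The vector $v=\widehat v/|\widehat v|_2$ therefore has $n(v'\gamma)^2\ge c\min\{\Delta,\Delta^2/p\}$. By (6.6), $\log(1/\pi)\ge c\min\{\Delta,\Delta^2/p\}$.

Both claims now follow from Theorem 2. □

*Proof of Theorem 6.* The cell $[t_*,t_*']$ depends only on $\tau_0$ and the offset, so it is independent of the data. On $\{\tau_0\in\mathcal C_{\alpha_0}\}$, the set $\widehat I$ equals either $I(t_*,t_*';\alpha_1)$ or $I(t_0,1-t_0;\alpha_2)$. Theorem 2, Assumption 3 and a union bound give the coverage.

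On the same event, the first alternative occurs unless a grid point falls in $\mathcal C_{\alpha_0}$. This interval has length at most $2w_{\alpha_0}/\underline f$. Given the data, it contains a grid point with probability at most $\min\{1,2w_{\alpha_0}/(\underline f\,h)\}$. □

## 6.6 Proof for Section 4

*Proof of Theorem 7.* We attach to each listed set $A$ a $\sigma$-field $\mathcal S_A$ with two properties. First, $d\mathbb P/d\mathbb P_0$ is $\mathcal S_{A_0}$-measurable. Second, $\mathcal S_A$ and $\mathcal S_B$ are $\kappa(A,B)$-separated.

In setting (i), let $\mathcal S_A$ be generated by the labels $\mathbf 1\{Q_i\in A\}$. The first property holds by assumption. For the second, it suffices to treat one observation. Put $\rho=\min\{\mu(A\triangle B),\mu(A\triangle B^c)\}\le1/2$, $b_1=\mu(B\mid A)$ and $b_0=\mu(B\mid A^c)$. If $b_0=b_1$, the labels are independent and (6.1) is immediate. Otherwise, after replacing $B$ by its complement if necessary, $b_1>b_0$.

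The pair of labels then has the law of the endpoints of a two-step Markov chain. The first step changes $0$ to $1$ with probability $b_0/b_1$. The second changes $1$ to $0$ with probability $1-b_1$. One of the two steps changes the label with overall probability at least $\mu(A\triangle B)/2\ge\rho/2$.

The pair of labels across that step is nested, so Lemma 1 applies to it with exponent $\rho/(1+\rho)\ge2\rho/3$. Conditional expectation across the other step contracts every $L^q$ norm. This proves separation.

In setting (ii), let $\mathbb P_0$ be the law of the residual vector when $\delta_0=0$. Let $\mathcal S_A$ be generated by its projection on $\mathcal V_A$. The mean of the residual vector lies in $\mathcal V_{A_0}$, which gives the first property.

In canonical coordinates, the projections on $\mathcal V_A$ and $\mathcal V_B$, divided by $\sigma$, consist of independent pairs of standard normal variables, together with unpaired independent coordinates. The correlation within each pair is at most $1-\kappa(A,B)$. Nelson's (1973) theorem states that a standard normal pair with correlation $\varrho\ge0$ satisfies $\mathbb E[GH]\le\|G\|_{1+\varrho}\|H\|_{1+\varrho}$. Taking products gives the second property.

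In either setting, apply Lemma 2 to $\mathcal E=\pi^{-1/2}/2$ and each pair $A\ne B$. This gives statistics with

$$\mathbb E_0[\mathcal E_{A,B}\mid\mathcal S_A]\le1,\qquad\mathcal E_{A,B}\,\mathcal E_{B,A}\ge\tfrac18\pi^{-\kappa(A,B)/2}.$$

Let $\widehat A$ minimize $R_A=\sum_{B\ne A}\mathcal E_{A,B}$. If $\widehat A\ne A_0$, then

$$R_{A_0}^2\ge R_{A_0}R_{\widehat A}\ge\tfrac18\pi^{-\kappa(\widehat A,A_0)/2}.$$

We have $\kappa(A_0,A_0)=0$, unless $\mathcal V_{A_0}=\{0\}$ in setting (ii). In that exceptional case $\mathbb P=\mathbb P_0$, and the claim follows from $\mathbb E_0\pi^{-1/4}\le4/3$. In all other cases, $\pi^{-\kappa(\widehat A,A_0)/4}\le1+\sqrt8\,R_{A_0}$. Since $\mathbb E R_{A_0}\le m-1$, the mean of the right side is at most $3m$. □
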